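# Neural Network Ground States in the Neural Tangent Kernel Limit: The Training Time and the Exact Sign Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide neural quantum state trained on the energy follows a nonlinear flow governed by the neural tangent kernel $\Theta$. Kol-Namer and Goldstein bounded its convergence time from above, assuming in the general case that the overlap with the ground state $|g\rangle$ never vanishes. We remove this assumption, improve the bound, and prove a matching lower bound. For gapped local Hamiltonians on $N$ spins and kernels with a slowly varying spectrum, the logarithm of the rescaled training time is $-\langle g|\ln\Theta|g\rangle$, up to an error $O(\sqrt N\ln N)$. Training is thus governed by the geometric mean of the kernel spectrum in the ground state. The arithmetic and harmonic means considered previously can both be wrong by exponential factors. For deep ReLU networks the exponent is an explicit function of the transverse magnetization of $|g\rangle$. This determines the cost of a sign transformation and the optimal local basis, and shows that stoquasticity does not make training efficient.

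## I. Introduction

Variational searches for many-body ground states need an ansatz that contains a good state and an optimizer that can reach it. Neural Quantum States (NQS) [2] are very expressive, but their optimization is sensitive to the signs of the target wave function, and hence to the basis [3, 4].

Kol-Namer and Goldstein [1] studied this effect at infinite width, where training is described by the Neural Tangent Kernel (NTK) $\Theta$ [5]. Their main convergence result, Theorem 2 of [1], gives above the gap a decay rate proportional to
$$
\frac{\min_t\tilde\psi_g^2(t)}{\langle g|\Theta^{-1}|g\rangle},
$$
where $\tilde\psi_g$ is the normalized ground state overlap. The minimum runs over the unknown trajectory, and may be exponentially small or zero. It is removed in [1] only when $|g\rangle$ is an exact or near eigenvector of $\Theta$. The theorem gives no lower bound on the training time. The link with the sign structure is made through the conjecture that a larger $\langle g|\Theta|g\rangle$ goes with easier training.

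Here we determine the training time from both sides. In the natural units of Sec. II it is
$$
T_*=\exp\big[-\langle g|\ln(\Theta/\|\Theta\|)|g\rangle+O(\sqrt N\ln N)\big]
$$
with high probability, for gapped local Hamiltonians with extensive spectral width and for the kernels described in Sec. III.

Several other works are related. Luo and Halverson [6] solved the infinite width dynamics for a supervised loss, which is linear. Lotrič, Parameswaran and Pandey [7] derived late-time scaling laws for networks representing the logarithm of the wave function. They also remarked, on heuristic grounds, that learning the amplitudes directly should take exponential time even for product states. Corollary 1 proves this for ReLU networks and gives the exponent. Boolean Fourier expansions have been used to diagnose the representability and sign complexity of NQS [8–10].

The same flow underlies preconditioned eigensolvers. There, the guarantees of convergence to the lowest eigenvector in [11, 12] require a start below the second eigenvalue or inside a cone around that eigenvector. Their iteration counts also grow with a condition number that is exponentially large in our setting. For general nonconvex functions, a random start does not ensure fast escape from saddle points [13].

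Sec. II fixes the setting and Sec. III gives the kernel properties we use. Sec. IV states the main results, and Sec. V applies them to the choice of basis. Sec. VI discusses their scope. The proofs are in the Appendix.

## II. General framework and definitions

### II.A Hamiltonians

Let $H$ be a real symmetric matrix of dimension $d=2^N$, with lowest eigenvalue $E_g$ and spectral width $W=E_{\max}-E_g>0$. Except in Theorem 3, the normalized ground state $|g\rangle$ is assumed unique, and the gap is $\Delta$. We call $H$ *$q$-local* if it is a sum of terms acting on at most $q$ spins each. No lattice geometry is assumed. It is *stoquastic* if its off-diagonal entries are nonpositive, in which case $|g\rangle$ can be chosen entrywise nonnegative.

For an unnormalized state we write
$$
\langle E\rangle=\frac{\langle\psi|H|\psi\rangle}{\langle\psi|\psi\rangle},\qquad \tilde\psi_g=\frac{\langle g|\psi\rangle}{\|\psi\|}.
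$$
These satisfy
$$
\Delta(1-\tilde\psi_g^2)\le\langle E\rangle-E_g\le W(1-\tilde\psi_g^2).\tag{1}
$$

### II.B Training dynamics

We use the model of [1]:
$$
\frac{d|\psi\rangle}{dt}=\frac{\Theta(\langle E\rangle-H)|\psi\rangle}{\langle\psi|\psi\rangle},\qquad|\psi_0\rangle\sim\mathcal N(0,K).\tag{2}
$$
The NTK $\Theta$ and the Conjugate Kernel (CK) $K$ are positive definite. We denote by $\kappa$ the larger of their condition numbers.

Multiplying $|\psi_0\rangle$ by a constant rescales $t$. To remove this dependence we use the time $\tau=\int dt/\langle\psi|\psi\rangle$, in which
$$
\frac{d|\psi\rangle}{d\tau}=\Theta(\langle E\rangle-H)|\psi\rangle.\tag{3}
$$
For $\Theta=I$ this is ordinary imaginary time. Its dimensionless form is
$$
T=W\|\Theta\|\tau .
$$
The energy is nonincreasing, and $I_0=\langle\psi|\Theta^{-1}|\psi\rangle$ is conserved. Solutions therefore exist for all times, and
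$$
\Theta_{\min}I_0\,\tau\le t\le\|\Theta\|I_0\,\tau.\tag{4}
$$
Throughout, $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between statements.

## III. Kernel Properties

We measure the NTK spectrum on a logarithmic scale, through the operator
$$
V=-\ln(\Theta/\|\Theta\|),\qquad 0\preceq V\preceq\ln\kappa .
$$
Let $Q(u)$ be the spectral projector onto $V>u$, and set
$$
\bar V=\langle g|V|g\rangle,\qquad G(u)=\langle g|Q(u)|g\rangle .
$$

**Definition.** The triple $(H,\Theta,K)$ has *range* $a\ge1$ if:

1. $H$ has no matrix elements between eigenvectors of $V$ whose eigenvalues differ by more than $a$.
2. Consecutive eigenvalues of $V$ differ by at most $a$.
3. $e^{-a}\Theta\preceq K\preceq\Theta$.

Suppose that $\Theta$ is diagonal in the product basis $|s\rangle$, $s\in\{+,-\}^N$, of the Pauli operators $X_i$. If one flip of $s$ changes $\ln\Theta_s$ by at most $a/q$, then conditions 1 and 2 hold for every $q$-local $H$. Thus $a=O(\ln N)$ and $\ln\kappa=O(N\ln N)$ whenever $K\preceq\Theta\preceq N^{O(1)}K$ and one flip changes $\Theta_s$ by at most a polynomial factor.

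For fully connected networks, both kernels are diagonal in this basis. Their eigenvalues $\Theta_k,K_k$ depend only on the number $k$ of minus signs, and satisfy $\Theta_{k+2}\le\Theta_k$ and $K_{k+2}\le K_k$ [15]. By a *deep ReLU network* we mean such a network with ReLU activation, no biases, and a fixed number $D\ge2$ of hidden layers. Write
$$
h(p)=-p\ln p-(1-p)\ln(1-p),\qquad h_*(p)=h(\min\{p,1/2\}).
$$

**Proposition 1.** *For a deep ReLU network, $K\preceq\Theta$, and uniformly in $0\le k\le N$,*
$$
\ln\frac{\Theta_k}{\|\Theta\|}=-Nh_*(k/N)+O(\ln N),\qquad \ln\frac{K_k}{\|\Theta\|}=-Nh_*(k/N)+O(\ln N).
$$
*Hence $\ln\kappa=O(N)$, and with any $q$-local Hamiltonian the range is $O(q\ln N)$.*

At fixed $k$ the decay is polynomial in $N$, as in [15]. The faster decay $2^{-Nk}$ listed in Sec. III of [1] does not apply to these kernels.

## IV. Main Results

### IV.A Training Time

For $0<\epsilon<1/2$, let $T_*$ be the first time $T\ge1$ at which $\langle E\rangle-E_g\le\epsilon\Delta$.

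**Theorem 1.** *Let $(H,\Theta,K)$ have range $a$, let $0<\delta\le\epsilon<1/2$, and put*
$$
w_*=C\left(a\sqrt{\frac{W}{\epsilon\Delta}}+\sqrt{a\ln\frac{d\kappa}{\delta}}+\ln\frac1\delta\right).
$$
*With probability at least $1-\delta$ over the initialization, both of the following hold.*

**(1)** *For all $T\ge e^{\bar V+w_*}$, we have $\langle E\rangle-E_g\le\epsilon\Delta$ and $\tilde\psi_g^2\ge1-\epsilon$.*

**(2)** *If $\bar V\ge w_*$, then for all $T\le e^{\bar V-w_*}$, we have $\tilde\psi_g^2\le\epsilon$ and $\langle E\rangle-E_g\ge(1-\epsilon)\Delta$.*

*In particular,*
$$
|\ln T_*-\bar V|\le w_* .
$$

When $W/\Delta=O(N)$, $a=O(\ln N)$, $\ln\kappa=O(N\ln N)$, $\delta=1/N$ and $\epsilon$ is fixed, the window is $w_*=O(\sqrt N\ln N)$. This is the formula stated in the Introduction.

Jensen's inequality places the answer between the two quantities considered in [1]:
$$
\frac{\|\Theta\|}{\langle g|\Theta|g\rangle}\le e^{\bar V}\le\|\Theta\|\langle g|\Theta^{-1}|g\rangle.\tag{5}
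$$
All three agree when $|g\rangle$ is an eigenvector of $\Theta$. In Sec. V.C both ratios are exponentially large.

### IV.B Learning Curve

The error at a general time is bounded from both sides by the weight of $|g\rangle$ on the slow kernel modes. The window here does not depend on the gap.

**Theorem 2.** *Let $(H,\Theta,K)$ have range $a$, let $0<\delta\le1/2$, and put*
$$
w=C\left(a+\sqrt{a\ln(d\kappa/\delta)}+\ln(1/\delta)\right).
$$
*For each $u\ge w$, with probability at least $1-\delta$,*
$$
\frac{\langle E\rangle-E_g}{\Delta}\ge1-\tilde\psi_g^2\ge G(u)-\delta\qquad\text{for all }T\le e^{u-w},\tag{6}
$$
$$
\frac{\langle E\rangle-E_g}{W}\le G(u)+\delta\qquad\text{for all }T\ge e^{u+w}.\tag{7}
$$

The slowness of these modes does not by itself give (6). The normalized state could also change through the decay of its fast components. We use the range condition to find a tail of the initial state that stays frozen relative to its own norm.

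### IV.C Convergence

Matching the lower bounds requires a convergence estimate with no power of $\kappa$. We compare the flow with the penalized ground state energy
$$
\mathcal E(\lambda)=\min_{\|\phi\|=1}\langle\phi|H+\lambda\Theta^{-1}|\phi\rangle .
$$

**Theorem 3.** *Let $H$ be any real symmetric matrix with $W>0$, and let $\Theta,K$ be any positive definite matrices. Let $0<\lambda\le W\|\Theta\|$ and $0<\delta\le1/2$. With probability at least $1-\delta$,*
$$
\langle E\rangle\le\mathcal E(\lambda)\qquad\text{for all}\qquad\tau\ge\frac C\lambda\,\ln(2\kappa)\,\ln\frac{d\kappa W\|\Theta\|}{\lambda\delta}.
$$

This parallels the relation between early stopping and ridge regularization in least squares [16].

For a direct comparison with Theorem 2 of [1], take the trial state $|g\rangle$ and the normalization $I_0=1$ used there. By (4), the accuracy $\epsilon\Delta$ is reached by
$$
t=\frac{\|\Theta\|\langle g|\Theta^{-1}|g\rangle}{\epsilon\Delta},
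$$
up to a constant and the two logarithms. The factor $1/\min_t\tilde\psi_g^2$ and the assumption on the overlap have disappeared. Theorem 1 improves this further by removing the slowest components from the trial state.

## V. The Sign Bias and Basis Dependence

### V.A The Exponent

Let $m=N^{-1}\sum_i\langle g|X_i|g\rangle$ be the transverse magnetization, and let $m_+=\max\{m,0\}$.

**Corollary 1.** *Fix $q$, $\epsilon$ and the depth of a deep ReLU network. For large $N$ and any $q$-local $H$, with probability at least $1-1/N$,*
$$
\ln T_*=N\,h\!\left(\frac{1-m_+}{2}\right)+O\!\left(\sqrt{W/\Delta}\,\ln N+\sqrt{N\ln N}\right).\tag{8}
$$

The error is $o(N)$ whenever $W/\Delta=o(N^2/\ln^2N)$. In this regime training is subexponential if and only if $m\to1$. If $m\le0$, it takes time $2^{N+o(N)}$.

The lower bound also holds in the original time of (2). Indeed, condition 3 and Chebyshev's inequality give $I_0\ge e^{-a}d/2$ with probability at least $1-8/d$. Proposition 1 and (4) then give $Wt\ge N^{-O(1)}T$.

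### V.B Basis Optimization

Single-site basis changes preserve $q$, $W$ and $\Delta$. They affect (8) only through $m$.

**Corollary 2.** **(1)** *If $H$ is stoquastic, it minimizes the leading term of (8) among all Hamiltonians $Z_SHZ_S$, where $Z_S=\prod_{i\in S}Z_i$. The transformation lowers $m$ by exactly $\frac2N\sum_{i\in S}\langle g|X_i|g\rangle\ge0$.*

**(2)** *Among all products of real orthogonal single-site transformations, the leading term is minimized by aligning each one-spin Bloch vector of $|g\rangle$ with $+X$. This gives*
$$
m=\frac1N\sum_i\sqrt{\langle g|X_i|g\rangle^2+\langle g|Z_i|g\rangle^2}.
$$

Part (1) establishes for the training exponent the preference for the stoquastic basis that [1] established for its performance metrics.

### V.C Comparison of Metrics

Consider two rotations of the same noninteracting Hamiltonian, with $N$ divisible by 8:
$$
H_A=-\sum_i\Big(\tfrac12X_i+\tfrac{\sqrt3}2Z_i\Big),\qquad H_B=\sum_{i\le N/8}X_i-\sum_{i>N/8}X_i .
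$$
Only $H_A$ is stoquastic. For a deep ReLU network, the limits of $N^{-1}\ln(\cdot)$ are as follows.

| | $\lVert\Theta\rVert/\langle\Theta\rangle_g$ | $T_*$ | $\lVert\Theta\rVert\langle\Theta^{-1}\rangle_g$ |
|---|---|---|---|
| $H_A$ | $\ln(4/3)\approx0.288$ | $h(1/4)\approx0.562$ | $\ln(1+\sqrt3/2)\approx0.624$ |
| $H_B$ | $h(1/8)\approx0.377$ | $h(1/8)$ | $h(1/8)$ |

The Hamiltonians have the same spectrum, and $H_A$ has an exponentially larger $\langle g|\Theta|g\rangle$. Nevertheless, $H_A$ takes exponentially longer to solve. The compatibility conjecture of [1] therefore cannot hold as a rule for ordering training times, although a correlation within particular families is not excluded.

## VI. Conclusions and Future Outlook

We have replaced a conditional upper bound on NQS training by matching bounds that hold with high probability. The relevant measure of compatibility between a Hamiltonian and a network is $\langle g|\ln\Theta|g\rangle$. For deep ReLU networks it reduces, to leading order, to a function of the transverse magnetization.

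The results concern the flow (2): infinite width at fixed $N$, exact gradients, invertible kernels, and a network that outputs the amplitudes themselves. The bounds match in the rescaled time $\tau$. We do not claim that they match in $t$. Extensions to finite learning rates and to the logarithmic parametrization of [7] are left open.

## Appendix

### App. A Proofs for Sec. III

*Proof of Proposition 1.* Put $c=\sigma\cdot\sigma'/N$. Up to a common factor, the entries of $K$ and $\Theta$ are $F_D(c)$ and $\Phi_D(c)$, where [5, 15, 21]
$$
F_0=\Phi_0=c,\qquad F_l=f(F_{l-1}),\qquad\Phi_l=F_l+\Phi_{l-1}f'(F_{l-1}),
$$
$$
f(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c}{\pi}=\frac1\pi+\frac c2+\sum_{j\ge0}\frac{4^{-j}\binom{2j}{j}c^{2j+2}}{\pi(2j+1)(2j+2)}.
$$
All Taylor coefficients are nonnegative, and $F_D(1)=1$, $\Phi_D(1)=D+1$. The even coefficients of $f$ have order $(n+1)^{-5/2}$. Since $f$ also has a constant and a linear term, every coefficient of $f^2$ has at least this order. Coefficientwise,
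$$
F_2\ge f^2/(2\pi),\qquad F_{l+1}\ge F_l/2,\qquad\Phi_l\ge F_l.
$$
Each kernel thus has the form $\sum_n\alpha_nc^n$, with $\alpha_n\ge c_D(n+1)^{-3}$ for some $c_D>0$, and $\sum_n\alpha_n\le D+1$.

Let $P_n(k)$ be the probability that $n$ independent uniform single-site flips leave exactly a prescribed set of $k$ sites flipped. Expanding $c^n$ shows that the kernel eigenvalue in sector $k$ is $2^N\mu_k$, with
$$
\mu_k=\sum_n\alpha_nP_n(k).
$$
In particular $K\preceq\Theta$.

Since $\binom NkP_n(k)\le1$,
$$
\mu_k\le(D+1)\Big/\binom Nk\le(D+1)(N+1)e^{-Nh(k/N)}.
$$
For $k>N/2$, the ordering $\mu_{k+2}\le\mu_k$ gives $\mu_k\le N^{O(1)}2^{-N}$.

For the lower bound, take a Poisson number of flips with mean $\nu$ and probabilities $\pi_n$. The sites end up flipped independently with probability $p=(1-e^{-2\nu/N})/2$. The third moment gives $(n+1)^3\pi_n\le C(1+\nu)^3$, so
$$
p^k(1-p)^{N-k}=\sum_n\pi_nP_n(k)\le Cc_D^{-1}(1+\nu)^3\mu_k .
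$$
Choose $p=\min\{k/N,\,1/2-1/N\}$. Then $\nu\le N\ln N$, and the left side is at least a constant times $e^{-Nh_*(k/N)}$. This proves the eigenvalue estimates.

Finally, $h_*$ is concave and nondecreasing, with $h_*(0)=0$. For real $k,k'\in[0,N]$ it follows that
$$
N|h_*(k/N)-h_*(k'/N)|\le(1+|k-k'|)(1+\ln N).\tag{9}
$$
A $q$-local Hamiltonian changes $k$ by at most $q$, so the range is $O(q\ln N)$. ∎

### App. B Proofs for Sec. IV

Shifting and rescaling, we assume $E_g=0$ and $W=\|\Theta\|=1$. Then $T=\tau$ and $\lambda\le1$. We prove Theorem 3 first.

#### Convergence

The plan is to show that small kicks can be absorbed into the random initial condition, and then to analyze a randomly kicked flow. The first step is a shadowing argument; see [17] for shadowing in optimization. Trading a forcing against a variation of the initial condition is familiar from stochastic dynamics [18]. The second step uses the two-trajectory comparison of Jin et al. [14], together with a quotient estimate of the kind used for backward uniqueness [19].

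Set $x=\Theta^{-1/2}\psi$ and $A=\Theta^{1/2}H\Theta^{1/2}$, and define
$$
b(x)=x^T\Theta x,\qquad\rho(x)=\frac{x^TAx}{b(x)},\qquad M(r)=r\Theta-A .
$$
Then $\rho=\langle E\rangle$, and (3) becomes $\dot x=F(x)=Mx$, with $M=M(\rho(x))$. We have $x^TMx=0$, so the Euclidean norm $|x|$ is conserved. Also
$$
\nabla\rho=-\frac{2Mx}{b},\qquad\dot\rho=-\frac{2|\dot x|^2}{b},\qquad F'=M-\frac{2\Theta x(Mx)^T}{b}.\tag{10}
$$

We have $\|M\|\le1$, $|Mx|^2\le b$, $|\Theta x|^2\le b$ and $b\ge|x|^2/\kappa$. These bounds and one more differentiation give
$$
|\nabla\rho|\le2\sqrt\kappa/|x|,\qquad\|F'\|\le3,\qquad\|F''\|\le C\sqrt\kappa/|x|.
$$
By Grönwall's inequality, the time-one map $\varphi$ satisfies $\|\varphi'\|\le e^3$ and $\|\varphi''(x)\|\le C\sqrt\kappa/|x|$.

The function $\mathcal E$ has $\mathcal E(0)=0$, and its difference quotients lie in $[1,\kappa]$. Moreover,
$$
\gamma-M(r)=\Theta^{1/2}(H+\gamma\Theta^{-1}-r)\Theta^{1/2}\succeq(\mathcal E(\gamma)-r)\Theta.\tag{11}
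$$
When $r=\mathcal E(\gamma)$ this matrix is singular, so $\gamma$ is the largest eigenvalue of $M(r)$.

For a sequence $\mathbf x=(x_0,\dots,x_n)$ of nonzero vectors, define its defect by
$$
\mathcal D(\mathbf x)=\big(x_j-\varphi(x_{j-1})\big)_{j=1}^n .
$$
True orbits satisfy $\mathcal D=0$, and orbits with kicks $\xi=(\xi_1,\dots,\xi_n)$ satisfy $\mathcal D=\xi$. Sequences carry the Euclidean norm.

**Lemma 1.** *At every true orbit, $|\mathbf p|\le\Gamma\,|(\mathcal D')^T\mathbf p|$ for all $\mathbf p=(p_1,\dots,p_n)$, where $\Gamma=9\kappa n^2$.*

*Proof.* Let $x(\tau)$ be the underlying solution. On each interval $(j-1,j)$, solve the adjoint equation $\dot p=-(F')^Tp$ with $p(j^-)=p_j$. Set $p=0$ outside $[0,n]$. The jumps $c_j=p(j^-)-p(j^+)$, $0\le j\le n$, are exactly the components of $(\mathcal D')^T\mathbf p$. Put $P=\sup|p|$ and $\eta=\sum_j|c_j|$.

Define $\beta=x^T\Theta p/b$ and $y=M(p-\beta x)$. Between jumps, (10) gives
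$$
\dot p=-Mp+2\beta Mx=-y+\beta Mx.
$$
Cauchy–Schwarz gives $\beta^2\le p^T\Theta p/b$. Therefore
$$
\frac{d}{d\tau}p^TMp=-2|Mp|^2+4\beta(Mp)^TMx-2|Mx|^2\frac{p^T\Theta p}{b}\le-2|y|^2 .
$$
The quantity $p^TMp$ starts and ends at zero, and its jumps have size at most $2P|c_j|$. Hence $\int_0^n|y|^2\le P\eta$.

Since $x^TMx=0$, we have $p^TMx=x^Ty$, and so $p^T\dot p=-(p-\beta x)^Ty$. As $|\beta||x|\le\sqrt\kappa|p|$, the norm $|p|$ grows at rate at most $2\sqrt\kappa|y|$ between jumps. Thus
$$
P\le\eta+2\sqrt{\kappa nP\eta}\le\eta+\tfrac12P+2\kappa n\eta,
$$
which gives $P\le6\kappa n\eta$. Finally, $|\mathbf p|\le\sqrt n\,P$ and $\eta\le\sqrt{n+1}\,|(\mathcal D')^T\mathbf p|$. ∎

Equation (3) is invariant under scaling of the state. We may therefore scale the Gaussian law $\mu$ of $x_0$ so that its covariance has spectrum in $[1,\kappa^2]$. Put
$$
R=\frac{d\kappa}{\lambda\delta}\ge4,\qquad Y=nR,\qquad\Omega=\{R^{-2}<|x|<R^2\}.
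$$
A bound on the density of one coordinate and Markov's inequality give $\mu(\Omega^c)\le2R^{-2}\le\delta/4$.

**Lemma 2.** *If $C_1$ is large enough and $|\xi|\le Y^{-C_1}$, there is a smooth injective map $\mathcal T_\xi:\Omega\to\mathbb R^d$ with the following properties.*

1. *The orbit with kicks $\xi$ from $\mathcal T_\xi x$ is within $2\Gamma|\xi|$ of the true orbit from $x$.*
2. *$\mu(\mathcal B)\le2\mu(\mathcal T_\xi\mathcal B)$ for every Borel set $\mathcal B\subset\Omega$.*

*Proof.* Let $\mathcal U$ be the union of the open balls of radius $Y^{-C_0}$ around true orbits starting in $\Omega$. On $\mathcal U$ we have $\|\mathcal D'\|\le C$ and $\|\mathcal D''\|\le CR^3$. For large $C_0$, Lemma 1 therefore holds throughout $\mathcal U$ with $2\Gamma$ in place of $\Gamma$. The vector field
$$
\mathbf v=(\mathcal D')^T\big(\mathcal D'(\mathcal D')^T\big)^{-1}\xi
$$
satisfies
$$
\mathcal D'\mathbf v=\xi,\qquad|\mathbf v|\le2\Gamma|\xi|,\qquad\|\mathbf v'\|\le C\Gamma^4R^3|\xi| .
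$$

Follow $\mathbf v$ for $0\le s\le1$, starting at the true orbit of $x$. For large $C_1$ the curve stays in $\mathcal U$, and its defect at time $s$ is $s\xi$. Its endpoint is thus an orbit with kicks $\xi$, whose initial point we call $\mathcal T_\xi x$. This proves property 1. The map is injective, because the flow of $\mathbf v$ is injective and a kicked orbit is determined by its initial point.

The change of variables $\mathbf x\mapsto(x_0,\mathcal D(\mathbf x))$ is injective. Its Jacobian is block triangular with identity diagonal, so it preserves volume and divergences. In these coordinates $\mathbf v$ becomes $(v_0,\xi)$ with $\xi$ constant, whence $\operatorname{div}_{x_0}v_0=\operatorname{div}\mathbf v$. The map $\mathcal T_\xi$ is the time-one map of $dx_0/ds=v_0(x_0,s\xi)$. Liouville's formula gives
$$
|\ln\det\mathcal T_\xi'|\le(n+1)d\sup_{\mathcal U}\|\mathbf v'\|\le\tfrac14
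$$
for large $C_1$. Between $x$ and $\mathcal T_\xi x$, the logarithm of the Gaussian density changes by at most $(R^2+1)\,2\Gamma|\xi|\le1/4$. Since $e^{1/2}<2$, property 2 follows. ∎

Fix $\theta=1/100$.

**Lemma 3.** *Let $\gamma>0$, $r=\mathcal E(\gamma)$ and $\Lambda=\mathcal E(2\gamma)-r$. Let $e$ be a unit vector with $M(r)e=\gamma e$. Suppose that two solutions $x,y$ have energies in $[r-\theta\Lambda,r+\theta\Lambda]$ during $[0,\ell]$, and that $\chi=x-y$ is initially a multiple of $e$. Then*
$$
|\chi(\ell)|\ge\tfrac15\exp(\gamma\ell/4)\,|\chi(0)|.
$$

*Proof.* We may assume $\chi(0)\ne0$, so that $\chi$ never vanishes. Define
$$
\bar\rho=\frac{\rho(x)+\rho(y)}2,\quad\varepsilon=\rho(x)-\rho(y),\quad\bar b=\frac{b(x)+b(y)}2,\quad\omega=-\frac{\dot{\bar\rho}}{\Lambda},
$$
and let $S=2\gamma-M(\bar\rho)$. Then $\omega\ge0$, $\int_0^\ell\omega\le2\theta$, and
$$
\dot\chi=(2\gamma-S)\chi+f,\qquad f=\varepsilon\,\Theta\,\frac{x+y}2 .
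$$
By (11), $S_0=2\gamma-M(r)$ dominates both $\gamma I$ and $\Lambda\Theta$. It follows that
$$
(1-\theta)S_0\preceq S\preceq(1+\theta)S_0,\qquad S\succeq\gamma/2,\qquad S\succeq\Lambda\Theta/2,\qquad0\preceq\dot S\preceq2\omega S .
$$
Write $|v|_\pm^2=v^TS^{\pm1}v$ and $\nu=|\chi|^2/|\chi|_-^2$. These bounds and (10) give
$$
|f|_-^2\le2\varepsilon^2\bar b/\Lambda,\qquad|\dot x\pm\dot y|^2\le4\bar b\Lambda\omega.\tag{12}
$$

*Step 1.* We show that whenever $\nu\le3\gamma/2$,
$$
|f|_-^2\le32\,\omega|\chi|^2.\tag{13}
$$
Suppose first that $b(\chi)\le\bar b$. Then $x^T\Theta y=\bar b-b(\chi)/2\ge\bar b/2$. Since $x^T\dot x=y^T\dot y=0$,
$$
\varepsilon\,x^T\Theta y=y^T\dot x-x^T\dot y=-\chi^T(\dot x+\dot y).
$$
Together with (12), this gives (13).

Suppose instead that $b(\chi)>\bar b$. Then $\Lambda\bar b\le2|\chi|_+^2$. Since $|\varepsilon|\le2\theta\Lambda$,
$$
|f|_-^2\le8\theta^2\Lambda\bar b\le16\theta^2|\chi|_+^2.\tag{14}
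$$
Take $v=(6\gamma S^{-1}-1)\chi$. It satisfies $|v|\le11|\chi|$ and $|v|_+\le11|\chi|_+$. The assumption $\nu\le3\gamma/2$ gives
$$
v^T(2\gamma-S)\chi=12\gamma^2|\chi|_-^2-8\gamma|\chi|^2+|\chi|_+^2\ge|\chi|_+^2 .
$$
The left side equals $v^T(\dot\chi-f)$, so $|\chi|_+^2\le11|\chi||\dot\chi|+44\theta|\chi|_+^2$. Consequently
$$
\Lambda\bar b\le2|\chi|_+^2\le44|\chi||\dot\chi|\le88|\chi|\sqrt{\bar b\Lambda\omega}.
$$
Thus $\Lambda\bar b\le88^2\omega|\chi|^2$, and the first inequality in (14) gives (13).

*Step 2.* Put $z=(S-\nu)\chi$, so that $|z|_-^2=|\chi|_+^2-\nu|\chi|^2$. Differentiating the quotient gives
$$
|\chi|_-^2\,\dot\nu=-2|z|_-^2+2z^TS^{-1}f+\nu\,\chi^TS^{-1}\dot SS^{-1}\chi\le\tfrac12|f|_-^2+2\omega|\chi|^2 .
$$
By (13), $\dot\nu\le18\omega\nu$ as long as $\nu\le3\gamma/2$. Since $S_0e=\gamma e$, initially $\nu\le(1+\theta)\gamma$. As $(1+\theta)\exp(36\theta)<3/2$, continuity shows that $\nu<3\gamma/2$ throughout $[0,\ell]$.

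*Step 3.* Using (13) again,
$$
\frac d{d\tau}\ln|\chi|_-^2\ge4\gamma-2\nu-\frac{2|f|_-}{|\chi|_-}-2\omega\ge\gamma-2\sqrt{48\gamma\omega}-2\omega\ge\frac\gamma2-98\omega .
$$
Integrating, and using $\gamma/2\le\nu\le3\gamma/2$, we obtain $|\chi(\ell)|^2\ge\frac13\exp(\gamma\ell/2-2)|\chi(0)|^2$. This implies the claim. ∎

*Proof of Theorem 3.* Let $n=\lceil C\lambda^{-1}\ln(2\kappa)\ln R\rceil$. The constants $C_1$, $C_2$ and $C$ are chosen large, in this order.

*The kicks.* Put $\lambda_i=(3/2)^i\lambda/2$. Let $i_*$ be the first index $i\ge0$ with $\lambda_{i+1}\ge1$, and let $J$ be the least integer with $(1+\theta)^J>4\kappa$. Starting at time 1, run stages $i=i_*,\dots,0$. Stage $i$ has $J$ blocks, each of length
$$
\ell_i=\lceil C_2\lambda_i^{-1}\ln Y\rceil .
$$
Each block begins with an independent kick, uniform in the ball of radius $r_0=Y^{-C_1-1}$. All other kicks are zero.

Since $\sum_i\lambda_i^{-1}\le6/\lambda$, the schedule has length at most $C_3\lambda^{-1}\ln(2\kappa)\ln Y$, with $C_3$ independent of $C$. Also $\ln Y\le\ln(2C)+4\ln R$. The schedule therefore fits in $[0,n]$ for large $C$.

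Fix a starting point in $\Omega'=\{\frac12R^{-2}<|x|<\frac32R^2\}$. Because $\sum_j|\xi_j|\le Y^{-C_1}$, the kicked orbit remains in the region $\frac14R^{-2}<|x|<2R^2$, where $|\nabla\rho|\le8R^3$. For large $C_1$, all kicks together raise the energy by at most $\theta\lambda/2$.

*One block.* Condition on the past, and let $r$ be the energy just before the kick of a block in stage $i$. Say that the block *fails* if $r\ge\mathcal E(\lambda_i)$ and its final energy exceeds
$$
r-\theta\big(\mathcal E(2\lambda_i)-r\big).
$$
If $r\ge\mathcal E(\lambda_i)$, write $r=\mathcal E(\gamma)$ with $\gamma\ge\lambda_i$. The quantity $\Lambda$ of Lemma 3 satisfies $\Lambda\ge\mathcal E(2\lambda_i)-r$ and $\Lambda\ge\gamma\ge\lambda/2$. The energy during a failing block therefore stays in $[r-\theta\Lambda,r+\theta\Lambda]$.

By Lemma 3, two failing kicks on a line parallel to $e$ are at distance at most $20R^2\exp(-\lambda_i\ell_i/4)$. The ratio of the central cross section of the ball to its volume is at most $d/r_0$. By Fubini's theorem, the probability of failure is at most
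$$
20\,dR^2r_0^{-1}\exp(-\lambda_i\ell_i/4)\le\frac{\delta}{4n}
$$
for large $C_2$. With probability at least $1-\delta/4$, no block fails.

*The stages.* Suppose that no block fails. We claim that from the end of stage $i$ onward,
$$
\rho\le\mathcal E(\lambda_i)+\theta\lambda/2.\tag{15}
$$
The corresponding bound with index $i_*+1$ is automatic, since $\mathcal E(\lambda_{i_*+1})\ge1$. Given the bound with index $i+1$, stage $i$ starts with
$$
\mathcal E(2\lambda_i)-\rho\ge\lambda_i/2-\theta\lambda/2\ge\lambda_i/4 .
$$
If $\rho\ge\mathcal E(\lambda_i)$ held at all $J+1$ block boundaries, each block would multiply this difference by at least $1+\theta$. It would end above $\kappa\lambda_i\ge\mathcal E(2\lambda_i)-\mathcal E(\lambda_i)$, a contradiction. The energy thus falls below $\mathcal E(\lambda_i)$, and later kicks add at most $\theta\lambda/2$. This proves (15). In particular, the final energy is at most
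$$
\mathcal E(\lambda/2)+\theta\lambda/2\le\mathcal E(\lambda)-\lambda/4 .
$$

*Removing the kicks.* Let $\mathcal B=\{x\in\Omega:\rho(\varphi^n(x))>\mathcal E(\lambda)\}$. Fix the kicks $\xi$. By Lemma 2, a kicked orbit starting in $\mathcal T_\xi\mathcal B\subset\Omega'$ ends with energy above
$$
\mathcal E(\lambda)-16R^3\Gamma|\xi|\ge\mathcal E(\lambda)-\lambda/4 .
$$
It must contain a failing block. Averaging property 2 of Lemma 2 over $\xi$ gives
$$
\mu(\mathcal B)\le2\,\mathbb E_\xi\,\mu\{x\in\Omega':\text{some block fails}\}\le\delta/2 .
$$
Adding $\mu(\Omega^c)\le\delta/4$ proves the assertion at time $n$. Monotonicity of the energy extends it to all later times. ∎

#### Learning Curve

*Proof of Theorem 2.* We show that each of (6) and (7) fails with probability at most $\delta/2$.

*Lower bound.* If $Q(u)=0$ there is nothing to prove. Assume $Q(u)\ne0$, so that $u<\ln\kappa$. Put
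$$
\eta=\frac\delta6,\qquad u'=u-2a-6\ln\frac1\eta,\qquad J=\left\lceil\sqrt{a^{-1}\ln(4d\kappa/\eta^3)}\right\rceil .
$$
Let $u_i=u'-(J-i)a$ for $0\le i\le J$. For a large enough constant in $w$, we have $u'\ge0$ and
$$
T_0:=e^{u-w}\le\tfrac12\eta\,e^{u_0}.
$$

The spectrum of $V$ contains $0$ and a point above $u$. By condition 2, there is a unit eigenvector $|v\rangle$ with eigenvalue in $(u',u'+a]$. Condition 3 gives
$$
\operatorname{Var}\langle v|\psi_0\rangle\ge e^{-u'-2a}=\eta^{-6}e^{-u},\qquad\operatorname{Var}\langle g|Q(u)|\psi_0\rangle\le e^{-u},\qquad\mathbb EI_0\le d .
$$
Apply the Gaussian density bound, Chebyshev's inequality and Markov's inequality, respectively. With probability at least $1-3\eta$,
$$
|\langle v|\psi_0\rangle|\ge\eta^{-2}e^{-u/2},\qquad|\langle g|Q(u)|\psi_0\rangle|\le\eta^{-1}e^{-u/2},\qquad I_0\le d/\eta.\tag{16}
$$
We work on this event. In particular, $\|\psi\|^2\le d/\eta$ at all times.

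Define
$$
n_i=\|Q(u_i)\psi_0\|,\qquad z_i=\sup_{\tau\le T_0}\|Q(u_i)(\psi-\psi_0)\| .
$$
By (16), $n_i\ge\eta^{-2}e^{-u/2}\ge\kappa^{-1/2}$. Condition 1 gives
$$
Q(u_i)\dot\psi=\Theta Q(u_i)(\langle E\rangle-H)Q(u_{i-1})\psi .
$$
Since $\|\Theta Q(u_i)\|\le e^{-u_i}$ and $\|\langle E\rangle-H\|\le1$, integration yields
$$
z_i\le\tfrac12\eta\,e^{-ia}(n_{i-1}+z_{i-1}),\qquad1\le i\le J.\tag{17}
$$

We claim that $z_i\le\eta n_i$ for some $i$. Otherwise (17) would give $z_i\le e^{-ia}z_{i-1}$ for every $i\ge1$, and hence
$$
\eta\kappa^{-1/2}<z_J\le e^{-aJ^2/2}z_0\le2e^{-aJ^2/2}\sqrt{d/\eta}.
$$
This contradicts the choice of $J$.

Fix such an $i$. For $\tau\le T_0$ we have $\|\psi\|\ge(1-\eta)n_i$. Decompose
$$
\langle g|\psi\rangle=\langle g|(1-Q(u))|\psi\rangle+\langle g|Q(u)|\psi_0\rangle+\langle g|Q(u)|\psi-\psi_0\rangle .
$$
The first term has modulus at most $\sqrt{1-G(u)}\,\|\psi\|$. The second has modulus at most $\eta n_i$ by (16). So does the third, because $u>u_i$. Therefore
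$$
|\tilde\psi_g|\le\sqrt{1-G(u)}+3\eta .
$$
Both $|\tilde\psi_g|$ and $\sqrt{1-G(u)}$ are at most 1, so $\tilde\psi_g^2\le1-G(u)+6\eta$. Together with (1), this proves (6).

*Upper bound.* Replacing $u$ by $\min\{u,\ln\kappa\}$ does not change $G(u)$, so assume $u\le\ln\kappa$. The case $G(u)=1$ is trivial. Otherwise let $\phi$ be the normalization of $(1-Q(u))|g\rangle$. By (1), its energy is at most $G(u)$. Also $\langle\phi|\Theta^{-1}|\phi\rangle\le e^u$. Hence
$$
\mathcal E(\delta e^{-u})\le G(u)+\delta .
$$
By Theorem 3, with probability at least $1-\delta/2$ this energy is reached by the time
$$
C\delta^{-1}e^u\ln(2\kappa)\ln(2d\kappa^2/\delta^2)\le e^{u+w}.\qquad∎
$$

#### Training Time

The next lemma is a form of the standard double commutator estimate; see [20].

**Lemma 4.** *Let $O$ be symmetric. Suppose that $H$ does not connect eigenvectors of $O$ whose eigenvalues differ by more than $a$, and put $\hat n=\lfloor O/a\rfloor$. For any real function $f$ with Lipschitz constant $\ell$,*
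$$
\langle g|f(\hat n)(H-E_g)f(\hat n)|g\rangle\le W\ell^2 .
$$
*In particular, $\operatorname{Var}_g(\hat n)\le W/\Delta$.*

*Proof.* Let $g_j$ be the component of $|g\rangle$ with $\hat n=j$. The Hamiltonian is block tridiagonal in $\hat n$. Using $(H-E_g)|g\rangle=0$, the left side equals
$$
-\sum_j\big(f(j+1)-f(j)\big)^2\langle g_j|H-E_g|g_{j+1}\rangle\le W\ell^2\sum_j\|g_j\|\|g_{j+1}\|\le W\ell^2 .
$$
For $f(j)=j-\langle g|\hat n|g\rangle$, the vector $f(\hat n)|g\rangle$ is orthogonal to $|g\rangle$. The left side is then at least $\Delta\operatorname{Var}_g(\hat n)$. ∎

*Proof of Theorem 1.* Apply Lemma 4 with $O=V$. Put $\bar n=\langle g|\hat n|g\rangle$ and $s=2/\sqrt{\epsilon\Delta}\ge2$. Then $a\bar n\le\bar V\le a\bar n+a$. By Chebyshev's inequality, the weight of $|g\rangle$ on $|\hat n-\bar n|\ge s$ is at most $\epsilon/4$.

(1) Let $f$ equal 1 below $\bar n+s$, equal 0 above $\bar n+2s$, and be linear in between. The vector $f(\hat n)|g\rangle$ has squared norm at least $1/2$ and is supported on $V\le\bar V+3as$. By Lemma 4, its normalized energy is at most $2/s^2=\epsilon\Delta/2$. Thus
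$$
\mathcal E(\lambda)\le\epsilon\Delta\qquad\text{for}\qquad\lambda=2s^{-2}e^{-\bar V-3as}.
$$
Apply Theorem 3 with failure probability $\delta/2$. We have $\ln(1/\lambda)\le\bar V+5as$ and $\bar V\le\ln\kappa$. The logarithm of the resulting time is therefore at most
$$
\bar V+5as+C\ln\big(as+\ln(d\kappa/\delta)\big)\le\bar V+w_* .
$$

(2) Put $u=\bar V-2as$. On the subspace $V\le u$ we have $\hat n\le\bar n+1-2s\le\bar n-s$, so $G(u)\ge1-\epsilon/4$. Let $w$ be the window of Theorem 2 for the parameter $\delta/2$. For a large enough constant, $w_*\ge w+2as$. If $\bar V\ge w_*$, then $u\ge w$ and $u-w\ge\bar V-w_*$. With probability at least $1-\delta/2$, inequality (6) gives
$$
\tilde\psi_g^2\le\epsilon/4+\delta/2\le\epsilon\qquad\text{for all }T\le e^{\bar V-w_*}.
$$

The remaining assertions in the two parts follow from Eq. (1). They imply the estimate of $T_*$, since $\epsilon<1/2$. If $\bar V<w_*$, its lower half follows instead from $T_*\ge1$. ∎

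### App. C Proofs for Sec. V

*Proof of Corollary 1.* The operator $\hat k=\sum_i(1-X_i)/2$ counts minus signs, and its mean in $|g\rangle$ is $\bar k=N(1-m)/2$. Lemma 4, with $O=\hat k$ and $a=q$, gives
$$
\big\langle g\big|\,|\hat k-\bar k|\,\big|g\big\rangle\le q\big(1+\sqrt{W/\Delta}\big).
$$
By Proposition 1 and (9),
$$
\bar V=Nh_*(\bar k/N)+O\big(\sqrt{W/\Delta}\,\ln N\big).
$$
Now apply Theorem 1 with $\delta=1/N$, $a=O(\ln N)$ and $\ln\kappa=O(N)$. ∎

*Proof of Corollary 2.* (1) The entries of $|g\rangle$ and of $X_i$ are nonnegative, so $\langle g|X_i|g\rangle\ge0$. Conjugation by $Z_S$ reverses this expectation exactly for $i\in S$. The leading term of (8) is nonincreasing in $m$.

(2) A real orthogonal transformation of spin $i$ acts orthogonally on the pair $(\langle X_i\rangle,\langle Z_i\rangle)$, and every planar rotation occurs. Each contribution to $m$ is therefore maximized independently by the stated alignment. ∎

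*The table in Sec. V.C.* Both Hamiltonians have $W/\Delta=N$. Their magnetizations are $1/2$ and $3/4$, so Corollary 1 gives the middle column. The ground state of $H_B$ has $\hat k=N/8$, which gives the rest of its row.

In the ground state of $H_A$, the variable $\hat k$ is binomial with parameter $p=1/4$. Proposition 1 and Stirling's formula give
$$
\frac1N\ln\langle g|(\Theta/\|\Theta\|)^{\pm1}|g\rangle\to\max_{0\le x\le1}\big[h(x)+x\ln p+(1-x)\ln(1-p)\mp h_*(x)\big].
$$
For the upper sign, the maximum is $\ln(1-p)$, attained at $x=0$. For the lower sign, it is $2\ln(\sqrt p+\sqrt{1-p})=\ln(1+\sqrt3/2)$, attained at $x=1/(1+\sqrt3)$. ∎
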